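# Approximately Markovian marginals in the infinite-volume limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study locally consistent marginals of classical lattice systems with a finite alphabet. Kim showed that $2\times2$ marginals extend to a global distribution of known entropy if two conditional mutual informations vanish. We show that if their sum is at most $\epsilon$, then every rectangle carries a distribution that reproduces each marginal to total variation error $2\epsilon^{1/3}$, with entropy no smaller than Kim's expression. For translation-invariant marginals in $d\ge2$ dimensions, a corresponding condition gives marginal error and loss of entropy density $O(\epsilon^{1/\lfloor 3d/2\rfloor})$. These bounds depend on neither the volume nor the alphabet. Among bounds of this kind, the exponents $1/3$ for $d=2$ and $1/4$ for $d=3$ are optimal. If the violation of the constraints is measured in total variation instead, the optimal exponent is $1/d$ for every $d\ge 2$.

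## 1 Introduction

A variational upper bound on a free energy requires a probability distribution whose energy and entropy can be controlled. It is tempting to specify only its marginals on small clusters, and to estimate the entropy by inclusion-exclusion [2]. However, marginals that agree on their overlaps need not come from any global distribution [9], and the estimated entropy need not be attainable.

Kim [1] removed both obstacles in two dimensions by imposing two conditional independence constraints on a $2\times2$ marginal. A global extension then exists, and its maximum entropy is the inclusion-exclusion expression. The resulting distributions are the unilateral fields of Pickard [3]; see also Ref. [4], and Ref. [5] for a three-dimensional version.

These constraints are equalities, which the marginals of a given model will rarely satisfy exactly. The error estimate sketched in Ref. [1] grows with the volume, and that paper closes by asking for one that survives the thermodynamic limit.

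Here we give such an estimate, and determine the best possible power of the error. We also extend the construction to every dimension. As a result, *every* locally consistent marginal yields an upper bound on the free energy density, with a penalty computed from a single cluster.

The closest quantitative result we know is in Ref. [6]. For a related set of quantum constraints, with conditional mutual informations at most $\epsilon$, it gives a marginal error $O(n^2\sqrt\epsilon)$ on an $n\times n$ system. Cutting the plane into independent patches turns a bound of that form into $O(\epsilon^{1/6})$. Later extension theorems [7, 8] dispense with translation invariance, but assume exact constraints and leave the approximate case open. Unlike Refs. [6–8], we treat only classical systems.

Section 2 states the results, and Section 3 treats the plane. Sections 4–6 treat general dimension: we compare two ways of growing a distribution, assemble a global distribution, and bound its entropy. Section 7 proves optimality, and Section 8 lists what remains open.

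## 2 Summary

Each site $v\in\mathbb Z^d$ carries a variable $\omega_v$ in a finite alphabet. Logarithms are natural, and constants in $O(\cdot)$ depend only on $d$. We write $D$ for relative entropy, and
$$\|p-q\|=\tfrac12\sum|p-q|,\qquad \Delta(p,q)=\Big(\sum(\sqrt p-\sqrt q)^2\Big)^{1/2}$$
for the total variation and Hellinger distances. Recall that $\|p-q\|\le\Delta(p,q)\le\sqrt{D(p\|q)}$ and $\|p-q\|\le\sqrt{D(p\|q)/2}$. None of these quantities increases when the same stochastic kernel is applied to both arguments.

Let $\square=\{0,1\}^d$. A distribution $P$ on $\square$ is *locally consistent* if its marginals on opposite facets agree under translation. Every subset $C$ of a unit cube of $\mathbb Z^d$ then has a well-defined marginal $P_C$.

A *box* is a product of integer intervals, where $[a,b]$ has length $b-a$. A *cell* is a box whose sides have length $0$ or $1$. Sites are ordered coordinatewise. On a box $B$, define the *forward* and *backward* distributions
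$$F_B=\prod_{v\in B}P\big(\omega_v\,\big|\,\omega_{B\cap(v-\square)\setminus\{v\}}\big),\qquad 
G_B=\prod_{v\in B}P\big(\omega_v\,\big|\,\omega_{B\cap(v+\square)\setminus\{v\}}\big).$$
Conditional distributions given null events are fixed in any translation-invariant way. We measure the violation of the Markov constraints by
$$\epsilon=D(P\|F_\square)+D(P\|G_\square),\qquad \eta=\|P-F_\square\|+\|P-G_\square\|. \tag{1}$$
Note that $\eta\le\sqrt\epsilon$.

For $d=2$, call the lower left, lower right, upper left and upper right variables of a plaquette $X,Y,Z,W$. Then
$$\epsilon=I(Y:Z|X)+I(Y:Z|W), \tag{2}$$
so $\epsilon=0$ is exactly the pair of constraints in Ref. [1].

### 2.1 Main results

The planar result does not need translation invariance.

**Theorem 1.** *Let $N,M\ge2$. Assign a distribution $P_p$ to each plaquette $p$ of an $N\times M$ array of sites. Suppose that these agree on shared edges, and that each satisfies $I(Y:Z|X)+I(Y:Z|W)\le\epsilon$. Then there is a distribution $Q$ on the array such that*
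$$\|Q_p-P_p\|\le2\epsilon^{1/3}\quad\text{for every }p,$$
$$H(Q)\ge \mathcal K:=\sum_pH(P_p)-\sum_eH(P_e)+\sum_vH(P_v).$$
*Here $e$ runs over edges shared by two plaquettes, and $v$ over sites shared by four.*

At $\epsilon=0$ this recovers the extension of Ref. [1] and the entropy it attains.

In general dimension, let $s(\mu)$ be the entropy density of a translation-invariant measure $\mu$. Let $h(P)$ be the conditional entropy of the variable at $(1,\dots,1)$ given the rest of $\square$.

**Theorem 2.** *Let $d\ge2$, let $P$ be locally consistent, and put*
$$\delta=\min\{\epsilon^{1/\lfloor3d/2\rfloor},\ \eta^{1/d}\}.$$
*There is a translation-invariant measure $\mu$ on $\mathbb Z^d$ such that*
$$\|\mu_\square-P\|\le C_d\,\delta,\qquad s(\mu)\ge h(P)-C_d\,\delta,$$
*where $C_d$ depends only on $d$.*

For a function $\phi$, write $\operatorname{osc}\phi=\max\phi-\min\phi$.

**Theorem 3.** *For all integers $d,L\ge2$, there is a locally consistent $P$, on an alphabet of size $O(L^d)$, with $\epsilon\le L^{-d-1}$ and $\eta\le L^{-d}$, and with the following property. For some function $\phi$ of $\omega_\square$ with $\operatorname{osc}\phi\le1$, every translation-invariant $\mu$ satisfies*
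$$\|\mu_\square-P\|\ \ge\ \mathbb E_\mu\phi-\mathbb E_P\phi\ \ge\ \frac{1}{4^{d+1}dL}.$$

Thus no alphabet-independent bound on the marginal error can have an exponent larger than $1/(d+1)$ in $\epsilon$, or $1/d$ in $\eta$. The first matches Theorem 2 for $d=2,3$, and the second matches it for every $d$. The exponent in Theorem 1 is optimal too, since averaging translates over growing arrays produces a translation-invariant limit.

## 3 Snakes

We first prove Theorem 1. Consider a block of $n$ consecutive columns of sites. Let $\Gamma_y$ be the Markov chain along row $y$ with the prescribed edge marginals. Let $S_y$ be the *snake* [1] on rows $y,y+1$, namely the Markov chain of vertical edges with the prescribed plaquette marginals. Denote its lower and upper row marginals by $S_y^-$ and $S_y^+$.

The distributions $S_y^-$ and $\Gamma_y$ have the same edge marginals, so $D(S_y^-\|\Gamma_y)=H(\Gamma_y)-H(S_y^-)$. In the snake, the variable $Y$ of a plaquette is independent of all earlier columns given $XZ$. Its entropy given the earlier part of its own row is therefore at least $H(Y|XZ)$. Summing along the row gives
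$$D(S_y^-\|\Gamma_y)=H(\Gamma_y)-H(S_y^-)\le\sum_pI(Y:Z|X).$$
Reading the upper row from right to left gives
$$D(S_y^+\|\Gamma_{y+1})=H(\Gamma_{y+1})-H(S_y^+)\le\sum_pI(Y:Z|W).$$
Hence $\|S_y^--\Gamma_y\|+\|S_y^+-\Gamma_{y+1}\|\le\sqrt{(n-1)\epsilon}$.

A maximal coupling gives a kernel that converts $S_y^-$ into $\Gamma_y$ and alters the row with probability $\|S_y^--\Gamma_y\|$. Apply it to the lower row, and *independently* apply the analogous kernel to the upper row. The resulting distribution $S_y'$ has row marginals $\Gamma_y$ and $\Gamma_{y+1}$, and
$$\|S_y'-S_y\|\le\sqrt{(n-1)\epsilon}. \tag{3}$$
By data processing, the mutual information between the two rows of $S'_y$ is at most
$$H(S_y^-)+H(S_y^+)-H(S_y)\le H(\Gamma_y)+H(\Gamma_{y+1})-H(S_y).$$
The $S_y'$ agree on shared rows, so they define a Markov chain of rows. Its entropy is the sum of the row entropies minus these mutual informations, and is therefore at least
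$$\sum_{y=1}^{M-1}H(S_y)-\sum_{y=2}^{M-1}H(\Gamma_y). \tag{4}$$
For the whole array, Eq. (4) equals $\mathcal K$. This settles the case $\epsilon=0$.

For $\epsilon>0$, put $L=\lceil\epsilon^{-1/3}\rceil$. Cut through every $L$-th column of plaquettes, with a uniformly random offset, and sample the blocks independently as above. A given plaquette is cut with probability $1/L$. By Eq. (3), its error is at most
$$1/L+\sqrt{(L-1)\epsilon}\le2\epsilon^{1/3}.$$

Finally, compare the sum of Eq. (4) over the blocks with $\mathcal K$. A cut raises the contribution of $S_y$ by $I(XZ:YW)$, evaluated on the cut plaquette. It raises that of $\Gamma_y$ by $I(X:Y)$, which is no larger. So the entropy is at least $\mathcal K$ for every offset, and by concavity also for their mixture. This proves Theorem 1.

## 4 Forward and backward distributions

In higher dimensions, our construction rests on a comparison of $F_B$ with $G_B$.

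If $B\subset B'$ have the same least corner, then $F_{B'}$ is obtained from $F_B$ by appending variables with a kernel. The same holds for $G$ if they have the same greatest corner. Every cell is a translate of a face of $\square$ through either extreme corner. Consequently, replacing $\square$ by a cell in Eq. (1) does not increase any of the four terms.

**Lemma 1.** *Let $B=A\times[0,n]$, where $A$ is a box and $n\ge1$. For either of our two distances,*
$$\operatorname{dist}(F_B,G_B)\le n\operatorname{dist}(F_{A\times[0,1]},G_{A\times[0,1]})+(n-1)\operatorname{dist}(F_A,G_A).$$

*Proof.* Both distributions are Markov chains of layers. Define $R_j$ by drawing layer $j$ from $F_A$, the later layers with the forward kernel, and the earlier layers with the backward kernel. Define $R_j'$ in the same way, starting from $G_A$. Then $R_0=F_B$ and $R_n'=G_B$.

The pair $R_j,R'_{j+1}$ arises from $F_{A\times[j,j+1]},G_{A\times[j,j+1]}$ by a common kernel. The pair $R_j,R_j'$ arises from $F_A,G_A$ by a common kernel. Apply the triangle inequality. ∎

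For a thin box, the snake gives a better bound.

**Lemma 2.** *If $A$ is a cell and $B=A\times[0,n]$ with $n\geq 1$, then $\Delta(F_B,G_B)\le\sqrt{2n\epsilon}$.*

*Proof.* Let $S$ be the Markov chain of layers in which consecutive layers have distribution $P_{A\times[0,1]}$. Expanding the logarithms,
$$D(S\|F_B)=nD(P_{A\times[0,1]}\|F_{A\times[0,1]})-(n-1)D(P_A\|F_A)\le nD(P\|F_\square).$$
The same holds for $G$. Use $\Delta\le\sqrt D$ and the triangle inequality. ∎

Applying Lemma 1 in two directions of length $\ell$ costs a factor of order $\ell^2$. We will reduce this to $\ell^{3/2}$, using the next two lemmas.

**Lemma 3.** *Two Markov chains of $n$ steps start from the same distribution $m$. At step $j$ they use kernels $K_j$ and $K'_j$, which take the current state and produce the next state together with auxiliary variables. Suppose that, for an input distributed as $m$,*

- *the two joint distributions of input and outputs are within Hellinger distance $t$;*
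- *both distributions of the next state are within Hellinger distance $t$ of $m$.*

*If $p,p'$ are the distributions of the two trajectories, there are distributions $\tilde p,\tilde p'$ with*
$$\|p-\tilde p\|\le12n^2t^2,\qquad\|p'-\tilde p'\|\le12n^2t^2,\qquad\Delta(\tilde p,\tilde p')\le2\sqrt n\,t.$$

*Proof.* Let $u_j$ be the pointwise maximum of the two next-state distributions in the hypothesis. In either chain, after reaching $x$ at step $j$, continue with probability
$$\min\{1,(1+1/n)\,m(x)/u_j(x)\},$$
taken to be $1$ if $u_j(x)=0$. Otherwise stop.

By induction, the surviving mass after step $j$ is pointwise at most $(1+1/n)^jm\le em$. The same induction applies to the substochastic kernels $\sqrt{K_jK_j'}$, because they are bounded by $(K_j+K_j')/2$.

For $u,v\ge0$ we have $u-(1+1/n)v\le(n+1)(\sqrt u-\sqrt v)^2$. So either chain stops at step $j$ with probability at most
$$e\sum_x\big(u_j(x)-(1+1/n)m(x)\big)_+\le2e(n+1)t^2.$$
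The total stopping probability is at most $12n^2t^2$.

Now consider the affinity $\sum\sqrt{qq'}=1-\Delta(q,q')^2/2$ between the two stopped chains. The stopping rule is common to both and does not change it. Step $j$ lowers it by
$$\tfrac12\sum_xw_{j-1}(x)\,\Delta\big(K_j(\cdot|x),K'_j(\cdot|x)\big)^2\le et^2/2,$$
where $w_{j-1}\le em$ is the surviving mass for the geometric-mean kernels. The stopped chains are therefore within Hellinger distance $\sqrt{en}\,t$. Pad stopped trajectories with a fixed symbol to obtain $\tilde p,\tilde p'$. ∎

**Lemma 4.** *In a sequence of distributions $p_0,\dots,p_n$, suppose that each step is bounded either in Hellinger distance or in total variation. If the bounds of the first kind sum to $a$ and those of the second kind to $b$, then $\Delta(p_0,p_n)\le a+\sqrt{2b}$.*

*Proof.* Pointwise, let $\alpha$ be the sum of $|\sqrt{p_i}-\sqrt{p_{i-1}}|$ over steps of the first kind. Let $\beta$ be the sum of $|p_i-p_{i-1}|$ over the others. For nonnegative numbers,
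$$\sqrt{(x+\sqrt y)^2+z}\le x+\sqrt{y+z}.$$
Induction from either end of the sequence gives $|\sqrt{p_n}-\sqrt{p_0}|\le\alpha+\sqrt\beta$. Take $\ell^2$ norms. ∎

**Proposition 1.** *Let $A$ be a box and $B=A\times[0,n_1]\times[0,n_2]$, with $n_1,n_2\le\ell$ and $\ell\ge1$. If $\Delta(F_{A\times C},G_{A\times C})\le r$ for every planar cell $C$, then $\Delta(F_B,G_B)=O(\ell^{3/2}r)$.*

*Proof.* By Lemma 1 we may assume $n_1,n_2\ge1$. Regard each copy of $A$ as a single variable, and put $m=F_A$. Then $F_B$ is generated from $m$ by kernels $f(Y|X)$ on the bottom row, $f(Z|X)$ on the left column, and $f(W|XYZ)$ elsewhere. Likewise, $G_B$ is generated from $G_A$ by kernels $g(Z|W)$, $g(Y|W)$ and $g(X|YZW)$. An edge kernel depends only on the direction of the edge, so $f(W|Z)$ and $g(X|Z)$ are also defined.

A *staircase* is a path of rightward and downward steps from the upper left to the lower right corner. For a staircase $\gamma$, define $R_\gamma$ as follows. Start from $m$ and move along $\gamma$, using $f$ for rightward steps and $g$ for downward steps. Then fill the sites above $\gamma$ using $f(W|XYZ)$, and those below using $g(X|YZW)$.

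For the lowest staircase, $R_\gamma$ and $F_B$ arise by a common kernel from their left columns. For the highest, $R_\gamma$ and $G_B$ arise by a common kernel from their top rows. By Lemma 1 and $\Delta(F_A,G_A)\le r$, both pairs are within Hellinger distance $3\ell r$.

Pass from the lowest staircase to the highest in at most $2\ell$ rounds. In round $i$, replace the path $Z,X,Y$ by $Z,W,Y$ at every plaquette whose lower left corner has coordinate sum $i$. For consecutive staircases $\gamma,\gamma'$, the distributions $R_\gamma,R_{\gamma'}$ arise by a common kernel from their marginals on $\gamma\cup\gamma'$.

These marginals are chains of at most $2\ell$ steps. Each step is either an edge, with the same kernel in both chains, or a plaquette crossed from $Z$ to $Y$, with kernels
$$K=g(X|Z)f(Y|X)f(W|XYZ),\qquad K'=f(W|Z)g(Y|W)g(X|YZW).$$
We check the hypotheses of Lemma 3, writing $\approx$ for Hellinger distance at most $r$.

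- For a downward step, $m(Z)g(X|Z)\approx G_{XZ}\approx F_{XZ}$. The output is within $2r$ of $m$.
- For a rightward step, $m(X)f(Y|X)=F_{XY}\approx G_{XY}$, whose $Y$-marginal is $G_A\approx m$. The output is again within $2r$ of $m$.
- For a plaquette, these relations show that $m(Z)K$ is within $2r$ of $F_{XYZW}$, and that $m(Z)K'\approx G_{XYZW}$. The two are thus within $4r$ of each other. The $Y$-marginal of $F_{XYZW}$ is that of $F_{XY}$, so it is within $2r$ of $m$. The $Y$-marginal of $G_{XYZW}$ is that of $G_{YW}\approx F_{YW}$, so it is within $r$ of $m$.

Lemma 3 therefore applies with $t=4r$. Each round costs $O(\sqrt\ell\,r)$ in Hellinger distance and $O(\ell^2r^2)$ in total variation. Lemma 4, with $a=O(\ell^{3/2}r)$ and $b=O(\ell^3r^2)$, completes the proof. ∎

**Proposition 2.** *If all sides of $B$ have length at most $\ell$, where $\ell\ge1$, then*
$$\|F_B-G_B\|=O\Big(\min\Big\{\ell^d\eta,\ \sqrt{\ell^{\lfloor3d/2\rfloor}\epsilon}\Big\}\Big).$$

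*Proof.* On cells, $\|F-G\|\le\eta$. Applying Lemma 1 in each direction gives the first bound.

Let $r_k$ be the largest value of $\Delta(F,G)$ over boxes whose first $k$ sides have length at most $\ell$ and whose other sides have length at most $1$. Then $r_0\le\sqrt{2\epsilon}$. Lemma 2 gives $r_1\le\sqrt{2\ell\epsilon}$, and Proposition 1 gives $r_{k+2}=O(\ell^{3/2}r_k)$. Iterate from $r_0$ if $d$ is even and from $r_1$ if $d$ is odd. ∎

## 5 Global consistency

We now construct the measure in Theorem 2. For each unit cube we build a distribution on a large box that is exactly right on that cube. We then couple these distributions so that neighboring cubes usually receive the same sample.

If $\delta>1/2$, the uniform product measure suffices. Assume $0<\delta\le1/2$ for now. Proposition 2 and $\eta\le\sqrt\epsilon$ give
$$\eta+\|F_B-G_B\|=O\big((\ell\delta)^{3/2}\big) \tag{5}$$
for boxes with sides at most $\ell$, whenever $1\le\ell\le1/\delta$.

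Let $L=2^J$ be the largest power of two not exceeding $1/\delta$, and let $\Lambda=[0,L]^d$. The *dyadic boxes* of level $j$ are the boxes $2^ju+[0,2^j]^d\subset\Lambda$, with $u\in\mathbb Z^d$ and $0\le j\le J$. Their total number $\mathcal N$ is at most $2L^d$. Each dyadic $B\ne\Lambda$ has a parent $B^+$ on the next level.

Extend a configuration from $B$ to $B^+$ in two stages. First use the backward kernels to reach the box $B'$ that has the least corner of $B^+$ and the greatest corner of $B$. Then use the forward kernels to reach $B^+$. The first stage sends $G_B$ to $G_{B'}$, and the second sends $F_{B'}$ to $F_{B^+}$.

Define $Q^B$ on $\Lambda$ by starting on $B$ and extending through all its ancestors. The starting distribution is $P$ if $B$ has level $0$, and $F_B$ otherwise. For $B$ of level $j<J$, Eq. (5) gives
$$\|Q^B-Q^{B^+}\|\le\eta+\|F_B-G_B\|+\|G_{B'}-F_{B'}\|=O\big((2^j\delta)^{3/2}\big).$$

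We couple the $Q^B$ by the standard method of correlated sampling [11, 12]. Let $\bar Q$ be their average. Take independent samples $\omega^1,\omega^2,\dots$ from $\bar Q$, and independent uniform variables $U_1,U_2,\dots$ in $[0,1]$. Set
$$k_B=\min\Big\{i:\ U_i\le\frac{Q^B(\omega^i)}{\mathcal N\,\bar Q(\omega^i)}\Big\}.$$
Then $k_B$ is geometric with mean $\mathcal N$, and $\omega^{k_B}$ has distribution $Q^B$. By considering the first sample accepted by either $B$ or $B^+$, we find
$$\Pr[k_B\ne k_{B^+}]=\frac{\sum|Q^B-Q^{B^+}|}{\sum\max\{Q^B,Q^{B^+}\}}=O\big((2^j\delta)^{3/2}\big). \tag{6}$$

For $w\in[1,L]^d$, let $\square_w$ be the unit cube with greatest corner $w$, and abbreviate $k_w=k_{\square_w}$. Define
$$\hat\omega_w=\omega_w^{k_w}.$$
Tile $\mathbb Z^d$ with independent copies of $\hat\omega$, and shift the tiling uniformly at random. This is our measure $\mu$.

The marginal $\mu_\square$ is the average over $w\in[1,L]^d$ of the distribution of the tiling on $\square_w$. At most a fraction $d/L$ of these cubes meet more than one tile. For any other cube, suppose that $k_u=k_w$ for all $u\in\square_w$. Then $\hat\omega$ agrees on $\square_w$ with $\omega^{k_w}$, whose marginal there is exactly $P$.

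The $2^d$ cubes $\square_u$ with $u\in\square_w$ share their level-$j$ ancestor unless $w_i\equiv1\pmod{2^j}$ for some $i$. This exception concerns at most a fraction $d2^{-j}$ of the sites $w$. Apply Eq. (6) and a union bound along the paths from these cubes to their first common ancestor. We obtain
$$\|\mu_\square-P\|\le\frac dL+O\Big(\sum_{j<J}2^{-j}(2^j\delta)^{3/2}\Big)=O(\delta).$$
This is the first assertion of Theorem 2.

## 6 Entropy

Selecting among the samples can reduce entropy. We show that the loss is at most the entropy of the collection of indices $k=(k_B)_B$, and that this is small. In this section, the subscript $<w$ denotes the sites of $\Lambda$ that precede $w$ lexicographically.

**Lemma 5.** $H(\hat\omega)\ge L^dh(P)-H(k)$.

*Proof.* We first claim that
$$H_{Q^{\square_w}}(\omega_w|\omega_{<w})=h(P). \tag{7}$$
In the construction of $Q^{\square_w}$, no site $u\not\ge w$ is generated by conditioning on a site $\ge w$. For a forward kernel, this holds because the conditioning sites are $\le u$. For a backward kernel that extends $B\supset\square_w$, the new site has $u_i<(\min B)_i$ for some $i$. Its conditioning sites then have $i$-th coordinate at most $(\min B)_i<w_i$.

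Thus all the sites $u\not\ge w$ are generated from $\square_w\setminus\{w\}$ without reference to $\omega_w$. The sites preceding $w$ are among them, and include $\square_w\setminus\{w\}$. This proves Eq. (7).

Let $\Omega_w=(\omega^i_w)_{i\ge1}$. Given $\Omega_{<w}$, its $i$-th entry has distribution $\bar Q(\cdot|\omega^i_{<w})$. Write $I(\Omega_w:k|\Omega_{<w})$ as an expected relative entropy, and keep only the entry with index $k_w$. Data processing gives
$$I(\Omega_w:k|\Omega_{<w})\ge-H(\hat\omega_w|\Omega_{<w},k)-\mathbb E\log\bar Q\big(\omega_w^{k_w}\big|\omega^{k_w}_{<w}\big).$$
Since $\omega^{k_w}$ has distribution $Q^{\square_w}$, the last term, with its sign, is a cross entropy. By Eq. (7) it is at least $h(P)$.

The entries of $\hat\omega$ that precede $w$ are functions of $(\Omega_{<w},k)$. Hence
$$H(\hat\omega)\ge\sum_wH(\hat\omega_w|\Omega_{<w},k)\ge L^dh(P)-\sum_wI(\Omega_w:k|\Omega_{<w}).$$
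By the chain rule, the last sum is at most $H(k)$. ∎

A positive integer variable with mean at most $a$ has entropy at most $\log(ea)$. If $p=\Pr[k_B\ne k_{B^+}]>0$, the mean of $k_B$ given this event is at most $\mathcal N/p$. Therefore
$$H(k_B|k_{B^+})\le p\log\frac ep+p\log\frac{e\mathcal N}p\le p\,(2+3\log\mathcal N)+\frac1{\mathcal N}.$$
Also $H(k_\Lambda)\le\log(e\mathcal N)$. There are $(L/2^j)^d$ boxes of level $j$, so Eq. (6) and $d\ge2$ give
$$\frac{H(k)}{L^d}=O\Big(\log L\,\Big[L^{-d}+\sum_{j<J}2^{-jd}(2^j\delta)^{3/2}\Big]\Big)=O\big(\delta^{3/2}\log(1/\delta)\big)=O(\delta).$$
The random shift does not affect the entropy density. Thus $s(\mu)=H(\hat\omega)/L^d\ge h(P)-O(\delta)$.

If $\delta=0$, then Eq. (5) holds with any positive number in place of $\delta$. Let that number tend to zero and take a weak limit point, using the upper semicontinuity of $s$ [14]. This completes the proof of Theorem 2.

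Every translation-invariant measure satisfies $s(\mu)\le h(\mu_\square)$, by the chain rule. So when $\epsilon=0$, the quantity $h(P)$ is exactly the maximum entropy density of a translation-invariant extension.

### 6.1 Upper bounds on the free energy density

Let the Hamiltonian be the sum of the translates of a function $\phi$ of $\omega_\square$. By the variational principle [14], its free energy density at temperature $T$ is
$$f(T)=\min_\mu\big(\mathbb E_\mu\phi-Ts(\mu)\big),$$
where $\mu$ runs over translation-invariant measures. For every locally consistent $P$, Theorem 2 gives
$$\boxed{f(T)\le\mathbb E_P\phi-Th(P)+C_d\,(\operatorname{osc}\phi+T)\,\delta.} \tag{8}$$
For $d=2$, Theorem 1 and the finite-volume variational principle give the explicit bound
$$\boxed{f(T)\le\mathbb E_P\phi-T\big[H(XYZW)-H(XY)-H(XZ)+H(X)\big]+2\,\epsilon^{1/3}\operatorname{osc}\phi.} \tag{9}$$
The free energy bound of Ref. [1] is the restriction of Eq. (9) to $\epsilon=0$.

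In the other direction, $s(\mu)\le h(\mu_\square)$ shows that $f(T)$ is at least the minimum of $\mathbb E_P\phi-Th(P)$ over locally consistent $P$. This is the convex lower bound of Ref. [10]. Evaluating $\delta$ at its minimizer turns Eq. (8) into a certified error bar for that bound.

## 7 Optimality

We now prove Theorem 3. In the planar example, two bits are each constant on one side of a diagonal, while their prescribed correlation changes slowly along it. In higher dimensions we split the bits into additive shares. We then check their sum with parity equations of the kind introduced by Tseitin [13]. All sums of bits are modulo $2$.

For a distribution on a cell $C$, the *forward defect* is
$$\sum_{u\in C}\big[H(\omega_v:v\le u)-H(\omega_v:v\le u,\ v\ne u)\big]-H(\omega_C). \tag{10}$$
This is its relative entropy with respect to its own forward distribution. The *backward defect* is defined by reversing the order. We first build position-dependent marginals on $(-2L,2L)^d$.

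### 7.1 The planar example

Put $T_0=(-2L,-L]^2$ and $T_1=[L,2L)^2$. A site $(x,y)$ displays

- a bit $\xi$, if $x>y$ or the site lies in $T_0\cup T_1$;
- a bit $\zeta$, if $x<y$ or the site lies in $T_0\cup T_1$;
- a pair of bits $\alpha_t$, if $x=y=t$ and $|t|<L$.

The plaquette with lower left corner $(x,y)$ has the following distribution. Draw $\xi$ uniformly, and independently draw $U$ uniformly from $[0,1)$. Let $\lambda_t=(1-|t|/L)_+^2$, and call $t$ *open* if $U\ge\lambda_t$. Set $\alpha_t=(1,\xi)$ if $t$ is open, and $\alpha_t=(0,0)$ otherwise. Set
$$\zeta=\xi+\mathbf 1\{x+y\ge0\},$$
with one exception: if $x=y=t$ and neither $t$ nor $t+1$ is open, then $\zeta$ is an independent uniform bit.

These distributions agree on shared edges. Every plaquette meeting $T_i$ has $\zeta=\xi+i$. An edge through $(t,t)$ with $|t|<L$ displays $\alpha_t$ and one uniform bit that is independent of $U$. If $t$ is open, that bit is $\xi$ or $\xi+\mathbf 1\{t>0\}$, according to the side of the diagonal; note that $0$ is never open. Every other edge displays a single uniform bit.

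Off the diagonal, or inside $T_i$, one of $Y,Z$ is a function of $X$ and also a function of $W$. Both terms of Eq. (2) then vanish.

On each of the remaining $2L$ plaquettes, $Y=\xi$ and $Z=\zeta$. Let $\lambda<\lambda'$ be the values at its two diagonal corners. Given the corner with value $\lambda$, the two bits are either determined or independent. Given the other corner, they are determined if it is open. Otherwise, which has probability $\lambda'$, they are uniform with correlation $\pm(\lambda'-\lambda)/\lambda'$. Bounding their mutual information by the $\chi^2$ divergence, we find that the two defects sum to at most
$$\frac{(\lambda'-\lambda)^2}{\lambda'}\le4\big(\sqrt{\lambda'}-\sqrt\lambda\big)^2=\frac4{L^2}. \tag{11}$$
Edges and single sites always have zero defect.

We need one more property. In each planar cell, the sites that display a given bit, if there are any, have a least and a greatest element. This is clear for edges, for single sites, and for the bits of $\alpha_t$. For $\xi$ on a plaquette with $x>y$, both $X$ and $W$ display it. If $x\le y$ and $Z$ displays $\xi$, the whole plaquette lies in some $T_i$. If $Z$ does not display it, the remaining corners are totally ordered. The case of $\zeta$ is symmetric.

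### 7.2 Higher dimensions

Write a site as $(x,y,z)$ with $z\in\mathbb Z^{d-2}$. Let $V=\{0,1\}^{d-2}$ be the hypercube graph, which is a single vertex if $d=2$. Put $a(z)=(\mathbf 1\{z_i\ge0\})_i\in V$.

For a planar cell, first draw its bits as above. Independently split each displayed bit $\theta$ into shares $(\theta_a)_{a\in V}$, uniform subject to $\sum_a\theta_a=\theta$. If the cell meets $T_i$, also draw bits $\gamma_e$ on the edges of $V$, uniform subject to
$$\sum_{e\ni a}\gamma_e=\xi_a+\zeta_a+i\,\mathbf 1\{a=0\}\qquad(a\in V). \tag{12}$$
A solution exists because $V$ is connected and the right sides sum to zero.

The site $(x,y,z)$ displays the share $\theta_{a(z)}$ of each bit $\theta$ displayed at $(x,y)$. If $(x,y)\in T_i$, it also displays $\gamma_e$ for all $e\ni a(z)$. The recipe restricts correctly to smaller planar cells, so the resulting cell distributions agree on overlaps.

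**Lemma 6.** *Let $C$ be a planar cell and $C'$ a cell in the $z$ directions. The defects on $C\times C'$ equal those on $C$ if $C'=[-1,0]^{d-2}$, and vanish otherwise.*

*Proof.* Directions of $C'$ along which $a(z)$ is constant only duplicate variables, which does not change the defects. So we may replace $C'$ by its image $V'$, a face of $V$. We have $V'=V$ exactly when $C'=[-1,0]^{d-2}$.

Equation (10) involves only entropies of downward-closed sets $\mathcal D\subset C\times V'$. Call a function of $\mathcal D$ *additive* if it is a sum of fixed weights over the sites of $\mathcal D$. Additive functions contribute zero to Eq. (10).

Let $v_\theta$ be the least site of $C$ that displays $\theta$. The set $\mathcal D$ reveals the shares indexed by $\mathcal D_\theta=\{a:(v_\theta,a)\in\mathcal D\}$. The revealed shares have total entropy
$$H(\theta:\mathcal D_\theta=V)+\log2\sum_\theta\big(|\mathcal D_\theta|-\mathbf 1\{\mathcal D_\theta=V\}\big). \tag{13}$$
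The second term is additive, since $\mathcal D_\theta=V$ exactly when $V'=V$ and $\mathcal D_\theta$ contains the greatest vertex of $V$.

If $C$ meets $T_i$, define $\mathcal D_T$ in the same way from the least site of $C\cap T_i$. The graph $V\setminus\mathcal D_T$ is connected or empty. Indeed, it is upward closed if $V'=V$. Otherwise it contains the connected set $V\setminus V'$, to which every vertex of $V'$ is adjacent.

It follows that, given all the shares, the revealed $\gamma_e$ are uniform subject only to Eq. (12) for $a\in\mathcal D_T$. Those equations involve only revealed shares. The conditional entropy of the revealed $\gamma_e$ is therefore
$$\log 2\,\big(\#\{e:e\text{ meets }\mathcal D_T\}-|\mathcal D_T|+\mathbf 1\{\mathcal D_T=V\}\big).$$
This is additive too, because an edge meets $\mathcal D_T$ exactly when its least endpoint in $V'$ belongs to $\mathcal D_T$.

Only the first term of Eq. (13) remains. It is zero if $V'\ne V$. If $V'=V$, it is the planar entropy of $\{v:(v,(1,\dots,1))\in\mathcal D\}$, and Eq. (10) reduces to the planar forward defect. Reversing all orders gives the backward statement. ∎

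Now repeat these marginals with period $4L$ in every direction. Sites with a coordinate congruent to $2L$ display no bits. In addition, every site displays a *label*, its position modulo $4L$. Let $P$ be the average of the $(4L)^d$ cube distributions. It is locally consistent.

Any one label determines the position of the cube. So $\epsilon$ and $\eta$ are the averages of their values at the individual positions. A cube containing sites without bits has the defects of the cell formed by its other sites. By Lemma 6 and Eq. (11), only $2L$ positions contribute, each with $\epsilon\le4/L^2$ and hence $\eta\le2/L$. Thus
$$\epsilon\le\frac{8}{L(4L)^d}\le L^{-d-1},\qquad\eta\le\frac4{(4L)^d}\le L^{-d}.$$

### 7.3 Distance from global distributions

In a configuration on $\mathbb Z^d$, call an edge *legal* if its pair of symbols has positive probability under the corresponding edge marginal of $P$. For $j\in[L,2L)^d$, let $E_j$ be the graph formed by the one-dimensional faces of the box $\prod_i[-j_i,j_i]$.

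**Lemma 7.** *If the site $j$ has label $j$, then some edge of $E_j$ is illegal.*

*Proof.* Suppose that all its edges are legal. Then every site of $E_j$ is labeled by its own position.

Fix a corner $z=(\pm j_3,\dots,\pm j_d)$ and let $a=a(z)$. The path from $(-j_1,-j_2,z)$ to $(j_1,j_2,z)$ through $(j_1,-j_2,z)$ displays $\xi_a$ throughout. The path through $(-j_1,j_2,z)$ displays $\zeta_a$ throughout. So each of these shares has the same value at the two ends.

Above either planar endpoint, each segment of $E_j$ in a $z$ direction corresponds to an edge $e$ of $V$, and displays $\gamma_e$ throughout. Summing Eq. (12) over the corners therefore cancels all the $\gamma_e$. This gives $\sum_a(\xi_a+\zeta_a)=0$ above $(-j_1,-j_2)\in T_0$, and $\sum_a(\xi_a+\zeta_a)=1$ above $(j_1,j_2)\in T_1$, a contradiction. ∎

Suppose that site $j$ has label $j$, and follow legal edges of $E_j$ from it. By Lemma 7, we can reach a site $u$ that has label $u$ and touches an illegal edge.

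Let $\mu$ be translation invariant, and let $\rho(u)$ be the probability that a fixed site has label $u$ and touches an illegal edge. We have shown that
$$\mu(\text{label}=j)\le\sum_{u\in E_j}\rho(u).$$
Every edge at the origin lies in $[0,1]^d$ or $[-1,0]^d$, so $\sum_u\rho(u)\le2\mu(\omega_\square\notin\operatorname{supp}P)$. A site $u\in E_j$ has $|u_i|=j_i$ for all but at most one $i$, so it lies in at most $dL$ of the graphs $E_j$. Summing over $j$,
$$\mu\big(\text{label}\in[L,2L)^d\big)\le2dL\;\mu(\omega_\square\notin\operatorname{supp}P).$$
Consequently the function
$$\phi=\frac12\,\mathbf 1\{\omega_\square\notin\operatorname{supp}P\}-\frac1{4dL}\,\mathbf 1\{\text{the label at the origin lies in }[L,2L)^d\}$$
satisfies $\mathbb E_\mu\phi\ge0$. On the other hand, $\operatorname{osc}\phi\le1$ and $\mathbb E_P\phi=-1/(4^{d+1}dL)$. This proves Theorem 3.

## 8 Discussion

The equality constraints of Ref. [1] can be replaced by a local penalty that remains finite in the thermodynamic limit. Its constants do not depend on the alphabet, which matters because coarse-graining enlarges the alphabet exponentially. Letting $T\to0$ in Theorem 3 shows that the power $\epsilon^{1/3}$ in Eq. (9) cannot be improved uniformly in the alphabet.

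Two questions remain open here. First, for $d\ge4$ we have only located the optimal exponent of $\epsilon$ between $1/\lfloor3d/2\rfloor$ and $1/(d+1)$. By Sections 5 and 6, the larger value would follow if $\lfloor3d/2\rfloor$ could be replaced by $d+1$ in Proposition 2. Second, the alphabets in Theorem 3 grow with $L$, so a better exponent may hold for a fixed alphabet, with a constant depending on its size.
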